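# Maximization Bias Need Not Accumulate Linearly: The Limits of Overlap Control over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Backups of noisy action values are biased, and over $H$ stages the biases add up. Overlap control tries to cancel the bias at each state by tuning how much data action selection shares with action evaluation. We determine how small the accumulated error can be made by this or any other method. With $M$ samples per stage, state and action, and noise level $\sigma$, every statewise overlap controller has worst-case bias $\Omega(\sigma H/\sqrt M)$. This linear growth is avoidable. For any fixed numbers of states and actions, the minimax error in estimating the optimal value is $\sigma HM^{-1/2}(\log H)^{-1/2+o(1)}$. The result covers arbitrary known transitions, with no mixing or gap assumption, and unknown transitions with bounded value span. Its main ingredient shows that a composition of Bellman operators is nearly as cheap to estimate as a sum: $\delta^{-2-o(1)}$ adaptive samples in total give the optimal value per stage within $\delta$, whatever the horizon.

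## 1 Introduction

Q-learning selects and evaluates an action with the same estimates, which makes its target optimistic. Double Q-learning separates the two operations and errs in the other direction (van Hasselt, 2010). Anonymous (2027) interpolates between these behaviors by selecting with $N$ of the $M$ evaluating tables. For two Gaussian actions, that paper finds a real-valued overlap $N$ with zero bias. This overlap depends on the unknown signal-to-noise ratio, so its algorithm, Selective-Overlap Q-learning (SOQ), uses a proxy computed at each state. Its propagation bound multiplies whatever bias remains by the horizon.

This leaves a basic question. With a fixed amount of data at each state, can bias control make the total error grow more slowly than the horizon?

**Example 1.** *Take one state and two tied actions with $\mathcal N(0,\sigma^2)$ rewards at each of $H$ stages. Full overlap overestimates the optimal value by $\sigma H/\sqrt{\pi M}$. With one state the value is a sum of separate maxima, so one can use low-bias, high-variance estimates of the terms and let the noise average out. Now add a second state and a fee for moving between the two. Which maxima count depends on decisions at all time scales. A high-variance correction at one stage also enters the next maximum, which turns its variance back into bias.*

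We show that this obstacle can be overcome for every fixed number of states, and that the best possible gain is $(\log H)^{1/2+o(1)}$. We first construct an adaptive algorithm whose cost does not depend on $H$. We then reproduce its expected output from the fixed data, even though it asks for more accuracy at some states than the data contain.

## 2 Related Works

The largest of several normal means has no unbiased estimator (Blumenthal & Cohen, 1968). Van Hasselt (2013) and Viakhirev et al. (2026) bound the one-step bias of the maximum and double estimators. Li et al. (2024) show that overestimation costs Q-learning a factor of the horizon in sample complexity.

The closest statistical results concern $n^{-1}\sum_i|\theta_i|$ in Gaussian noise, whose minimax error has order $(\log n)^{-1/2}$ (Cai & Low, 2011, building on Lepski et al., 1999). This is the case of one state and two actions, and our lower bound uses their method. Kong et al. (2020) and Lee et al. (2023) estimate optimal values in linear contextual bandits. These upper bounds do not address long sequences of nested maxima.

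The closest algorithmic result is due to Newman (2002), who tests membership for width-$S$ oblivious read-once branching programs with $(2^S/\delta)^{O(S)}$ queries. We borrow his strategy of cutting the time axis and inducting on the width. Our theorem estimates values, allows stochastic transitions and noisy queries, and has an exponent independent of $S$.

We also use multilevel Monte Carlo (Giles, 2008), an iteration modeled on Schwarz's alternating method, the outcome distribution of phase estimation (Cleve et al., 1998), the representation of query algorithms by polynomials (Beals et al., 2001), and standard Fourier deconvolution.

## 3 Theoretical Analysis of Accumulated Bias

### 3.1 Setting and Statewise Overlap Control

Consider an MDP with $S$ states, $K$ actions, mean rewards $\mu_h$ and transition kernels $P_h$. Set $V^*_{H+1}=0$ and

$$V_h^*(s)=\max_a\{\mu_h(s,a)+(P_hV^*_{h+1})(s,a)\}.$$

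We estimate $V^*=V_1^*(s_1)$ from $M$ independent samples of each triple $(h,s,a)$. Throughout, $\|\cdot\|$ is the sup norm and $\operatorname{sp}(v)=\max v-\min v$. Scalars are added to vectors coordinatewise, and $\max\{u,v\}$ is the coordinatewise maximum. We study two models.

- **Model G.** Rewards are $\mathcal N(\mu_h(s,a),\sigma^2)$ with arbitrary real means. The variance is known, and the kernels are arbitrary and known. This covers unknown deterministic transitions, which one sample reveals.
- **Model U.** Rewards lie in $[0,1]$ and the kernels are unknown. We assume $M\ge12\log H$ and $\operatorname{sp}(V_h^*)\le D$ for all $h$, with $D\ge1$ known. Here we put $\sigma=1$.

In Model G, an overlap backup forms the tables $Q_h^i=r_h^i+P_h\widehat V_{h+1}$, where $r^i_h$ is the $i$th reward sample. It then sets $\widehat V_h(s)=M^{-1}\sum_iQ_h^i(s,\hat a)$ for a selected action $\hat a$. Call the selection rule *statewise* if it uses only the entries $Q_h^i(s,\cdot)$ and fresh randomness, and is unaffected by adding a constant to all of them. Every fixed overlap is statewise, as is the SOQ rule.

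**Proposition 1.** *(Proof in Appendix A.1.) In Model G with one state and two actions, every statewise rule has an instance with $|\mathbb E\widehat V_1-V^*|\ge0.12\,\sigma H/\sqrt M$.*

### 3.2 Minimax Characterization of the Accumulated Error

Let $\mathcal R$ be the infimum, over all estimators, of the worst-case root mean squared error for $V^*$.

**Theorem 1.** *(Proof in Appendix A.2.) Fix $S\ge1$, $K\ge2$, $\eta>0$ and, in Model U, $D$. In both models, for all sufficiently large $H$ and all admissible $M$,*

$$c\,\frac{\sigma H}{\sqrt{M\log H}}\;\le\;\mathcal R\;\le\;C\,\frac{\sigma H}{\sqrt M\,(\log H)^{1/2-\eta}}. \tag{1}$$

*Here $c>0$ is universal and $C$ depends only on the fixed parameters.*

In Model G, a single noisy observation of each reward therefore determines $V^*/H$ consistently as $H\to\infty$, uniformly over all MDPs of the given size. The stages need have nothing in common.

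Overlap control attains this rate when it is calibrated on all stages together. Let $U^\lambda$ be the initial value produced by backward induction with the target

$$\lambda\max_a\bar Q_h(s,a)+\frac{1-\lambda}{K}\sum_a\bar Q_h(s,a),$$

where $\bar Q_h$ is the ensemble mean. This is the expected target when $N=M$ with probability $\lambda$, and otherwise $N=0$, meaning a uniformly random action.

**Corollary 1.** *(Proof in Appendix A.3.) In Model G there is a data-dependent $\hat\lambda\in[0,1]$, shared by all stages and states, for which $U^{\hat\lambda}$ attains the upper bound in (1).*

### 3.3 Horizon-Free Evaluation of Bellman Chains

Let $\mathcal E_S$ be the class of maps $T:\mathbb R^S\to\mathbb R^S$ whose coordinates are convex and nondecreasing and which satisfy $T(v+c)\le Tv+c$ for $c\ge0$. Let $\mathcal B_S$ be the subclass with $T(v+c)=Tv+c$. Bellman operators belong to $\mathcal B_S$. The larger class also allows early exit.

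A *chain problem* in either class has the following parts:

- a known input $v_0$ and known weights $w_1,\dots,w_n>0$ with sum $W$;
- known *coarse* operators $C_1,\dots,C_n$ in the class;
- unknown operators $T_1,\dots,T_n$ in the class, with $\|T_hv-C_hv\|\le w_h$ for all $v$.

Its trajectory is $v_h=T_hv_{h-1}$. A *query* $(h,v)$ at level $k\ge1$ costs $k^2$ and returns a vector within $w_h/k$ of $T_hv$. The answer may be drawn afresh from a distribution determined by the query and its level.

**Theorem 2.** *(Proof in Appendix B.) Fix $S$ and $\eta>0$. For every $t\ge1$, a randomized algorithm estimates $v_n$ within $W/t$ with probability at least $2/3$, for every chain problem in $\mathcal E_S$. Its cost is at most $C_{S,\eta}\,t^{2+\eta}$, independently of $n$.*

**Corollary 2.** *(Proof in Appendix B.4.) Fix $S$ and $K$, and let rewards lie in $[0,1]$. Suppose that the kernels are known, or that the value spans are at most a fixed known $D\geq1$. Then $\delta^{-2-o(1)}$ adaptive simulator calls in total estimate $V^*/H$ within $\delta$ with probability $2/3$, for every $H$.*

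The exponent 2 is already needed to estimate one mean. Theorem 2 also estimates the relative Hamming distance from a string to the accepted set of a fixed-width oblivious read-once branching program, reading $\delta^{-2-o(1)}$ bits. To see this, give reward $-1$ for disagreeing with an input bit and a large terminal penalty for rejection.

The proof rests on a dichotomy. Over an interval, either the coarse chain shrinks differences between states, so that the chain can be cut there, or some difference persists. In the second case convexity lets us eliminate a state.

### 3.4 From Adaptive Queries to a Fixed Data Set

**Theorem 3.** *(Proof in Appendix C.) Fix $S$, $d$ and $\eta>0$. For $h\le H$, let $x\mapsto T_h^x$ be a known map from $\mathbb R^d$ to $\mathcal B_S$ with $\|T_h^xv-T_h^{x'}v\|\le\|x-x'\|$ for all $v$. For $\theta=(\theta^{(1)},\dots,\theta^{(H)})\in\mathbb R^{Hd}$, let $f(\theta)$ be a fixed coordinate of $T_H^{\theta^{(H)}}\cdots T_1^{\theta^{(1)}}0$. Suppose that the data provide:*

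1. *an integer vector $\theta^\circ$ with $\mathbb E e^{|\theta_i^\circ-\theta_i|}\le10$ for every $i\le Hd$;*
2. *random functions $\chi_i$, independent of each other and of $\theta^\circ$, with $\mathbb E\chi_i(\xi)=e^{\mathrm i\xi\theta_i}$ and $\mathbb E|\chi_i(\xi)|^2\le e^{\xi^2}$ for all real $\xi$.*

*Then $f(\theta)$ has an estimator with root mean squared error at most $C_{S,d,\eta}\,H(\log H)^{-1/2+\eta}$.*

Reproducing an algorithm of cost $q$ inflates the variance by $\exp(q^{1+o(1)})$. Averaging along the horizon reduces it by a power of $H$. We can therefore afford $q=(\log H)^{1-o(1)}$, and the exponent 2 in Theorem 2 becomes the exponent $1/2$ in Theorem 1.

## 4 Limitations

The bounds in (1) differ by a factor $(\log H)^{o(1)}$. The estimator is an information-theoretic construction with large constants, and we make no claim about its running time. Some restriction on $S$ is necessary, since a slightly elevated path in a binary tree cannot be detected reliably (Arias-Castro et al., 2008). We do not determine how fast $S$ may grow, or the rate for unknown stochastic kernels with unbounded span. The analysis concerns sampled finite-horizon models rather than online learning dynamics.

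## 5 Conclusion

Statewise overlap control can change only the constant in the worst-case linear growth of bias. Pooling across stages makes the error sublinear for every fixed number of states. The best possible gain is $(\log H)^{1/2+o(1)}$, the same as for a sum of unrelated two-action maxima.

## A Proofs for the Accumulated-Bias Analysis

### A.1 Proof of Proposition 1

Rescale so that $\sigma^2/M=1$, and use the means $(\mu,-\mu)$ at every stage. Let $X_h\sim\mathcal N(\mu,1/2)$ be half the difference of the two sample means. Stage $h$ adds to $\widehat V$ the average of these sample means, which has expectation zero, and a term $\psi_h=\pm X_h$. Because the rule is statewise, $\psi_h$ depends only on that stage's data and fresh randomness.

The likelihood ratio of these data against $\mu=0$ is $e^{2\mu X_h-\mu^2}$. By Cauchy–Schwarz,

$$\tfrac12(\mathbb E_\mu\psi_h+\mathbb E_{-\mu}\psi_h)-\mathbb E_0\psi_h=\mathbb E_0\big[\psi_h(e^{-\mu^2}\cosh(2\mu X_h)-1)\big]\le\sqrt{\tfrac12(\cosh(2\mu^2)-1)}=\sinh(\mu^2).$$

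The total bias is $b(\mu)=\sum_h\mathbb E_\mu\psi_h-H|\mu|$. Hence

$$b(0)-\tfrac12\big(b(\tfrac12)+b(-\tfrac12)\big)\ge H\big(\tfrac12-\sinh\tfrac14\big)>0.24H,$$

and one of the three biases exceeds $0.12H$ in absolute value. ∎

### A.2 Proof of Theorem 1

**Upper bound in Model G.** Rescale so that $\sigma^2/M=1/2$, and let $\theta$ collect the mean rewards. Add an independent $\mathcal N(0,I/2)$ vector to the sample means, and also subtract it from them. This gives independent $Y^0,Y^1\sim\mathcal N(\theta,I)$. Round $Y^0$ to obtain $\theta^\circ$, and put $\chi_i(\xi)=\exp(\mathrm i\xi Y_i^1+\xi^2/2)$. Theorem 3 applies to the Bellman operators, listed in reverse order of stages.

**Upper bound in Model U.** Replace each reward $r$ by a Bernoulli($r$) bit $b$. Each triple then has an unknown distribution $p$ on the $2S$ outcomes $(b,s')$. Put $m=M/4$ and $\theta=\sqrt m\,p$.

Suppose first that each triple supplies two batches of independent Poisson($m$) sizes. The outcome counts $n_i^0,n_i^1$ are independent Poisson($mp_i$) variables. Round $n_i^0/\sqrt m$ to obtain $\theta_i^\circ$, and put $\chi_i(\xi)=(1+\mathrm i\xi/\sqrt m)^{n_i^1}$. The Poisson generating function gives

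$$\mathbb E\chi_i(\xi)=e^{\mathrm i\xi\theta_i},\qquad\mathbb E|\chi_i(\xi)|^2=e^{p_i\xi^2},\qquad\mathbb Ee^{|\theta_i^\circ-\theta_i|}\le2e^{1/2}e^{e-2}<10.$$

With $\Pi$ the Euclidean projection onto the simplex, define

$$(T^xv)(s)=\max_a\sum_{b,s'}\Pi(x_{s,a}/\sqrt m)_{b,s'}\big(b+\max\{v(s'),\max v-D\}\big).$$

These operators belong to $\mathcal B_S$. At the true parameter they reproduce the optimal values, by the span bound. They are $L$-Lipschitz in $x$, uniformly in $v$, with $L=O_S(D/\sqrt M)$. Apply Theorem 3 to $v\mapsto L^{-1}T^x(Lv)$, rescale, and clip the estimate to $[0,H]$.

Some pair of batches exceeds the $M$ available samples with probability at most $HSKe^{-M/6}$. Output zero in that event. Since $M\ge12\log H$, this adds at most $H\sqrt{SK}e^{-M/24}=O(H/\sqrt{M\log H})$ to the error.

**Lower bound.** We use the following fact from Cai & Low (2011). For every even $k\geq2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and $\int|x|\,d(\nu_1-\nu_0)\ge c_0/k$, where $c_0>0$ is universal.

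Let every transition lead to $s_1$. At $s_1$, give action 1 the mean $1/2+\tau x_h$, and give all other pairs the mean $1/2$. Use Bernoulli rewards in Model U, and rescale to $\sigma=1/2$ in Model G. Let $k$ be the least even integer above $2\log H$, and set $\tau^2=k/(100M)$. In Model U we have $\tau\le1/2$ and all spans are at most 1.

Let $L_x$ be the likelihood ratio of one stage against $x=0$. Then $\mathbb E_0L_xL_{x'}$ equals $(1+4\tau^2xx')^M$ or $e^{4M\tau^2xx'}$. In both cases the coefficient of $(xx')^j$ lies in $[0,(k/25)^j/j!]$. Therefore

$$\mathbb E_0\Big(\int L_x\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>k}(e/25)^j\le9^{-k}\le H^{-4}.$$

Draw the $x_h$ independently from $\nu_0$, or independently from $\nu_1$. The two laws of the data are within $1/H$ in total variation. The prior means of $V^*=H/2+\tau\sum_h\max\{x_h,0\}$ differ by $\Delta\ge c_0H\tau/(2k)$, while its prior standard deviations are at most $\tau\sqrt H=o(\Delta)$.

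Thresholding an estimator midway between the two means gives a test. Hence, under one of the priors, the estimator errs by at least $\Delta/4$ with probability at least $1/2-o(1)$. This proves the lower bound. ∎

### A.3 Proof of Corollary 1

The map $\lambda\mapsto U^\lambda$ is continuous, so its range is a closed interval $J$. Choose $\hat\lambda$ so that $U^{\hat\lambda}$ is the point of $J$ nearest to the estimator $\widehat V$ of Theorem 1. Then

$$|U^{\hat\lambda}-V^*|\le|\widehat V-V^*|+\operatorname{dist}(V^*,J).$$

Now $U^0$ is the empirical value of the uniform policy, and $U^1$ is at least the empirical value of an optimal policy. The empirical value of a fixed policy is unbiased, with variance at most $H\sigma^2/M$. Thus the last term has root mean square at most $2\sigma\sqrt{H/M}$. ∎

## B Horizon-Free Evaluation of Bellman Chains

### B.1 Conventions and Auxiliary Lemmas

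**Operators.** Both classes are closed under composition, coordinatewise maxima, and translations of input and output. Their members are nonexpansive in $\|\cdot\|$. For $T\in\mathcal B_S$,

$$\min(u-v)\le Tu-Tv\le\max(u-v). \tag{2}$$

For an interval $I$ of steps, write $T_I,C_I$ for the compositions and $w(I)$ for its weight. Then $\|T_Iv-C_Iv\|\le w(I)$. We write $T_{\le h},C_{\le h}$ for the first $h$ steps of the interval under discussion.

For $G\in\mathcal E_S$, the expression $G(v-\ell)+\ell$ is jointly convex and nondecreasing in $v$ and the scalar $\ell$. Consequently, if $\ell(v)$ is convex and nondecreasing with $\ell(v+c)\le\ell(v)+c$ for $c\ge0$, then

$$v\mapsto G(v-\ell(v))+\ell(v) \tag{3}$$

belongs to $\mathcal E_S$. It belongs to $\mathcal B_S$ when $\ell(v+c)=\ell(v)+c$.

**Costs.** The notation $t^{b+o(1)}$ means $O_{S,\eta}(t^{b+\eta})$ for every $\eta>0$. For a class $\mathcal C$, let $\alpha(\mathcal C)$ be the infimum of those $\alpha\ge0$ for which error $W/t$ is achievable with probability $2/3$ at cost $O(t^{2+\alpha})$, uniformly over chain problems. Allowing error $O(W/t)$ does not change this exponent. Theorem 2 states that $\alpha(\mathcal E_S)=0$.

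**Subroutines.** An algorithm halts with an arbitrary output if it would exceed its budget or receives inconsistent answers. Coordinatewise medians reduce its failure probability to any fixed inverse power of $t$, at a cost factor $O(\log t)$.

We often answer the queries of one algorithm by running another. All budgets below are polynomial, so we amplify until, with high probability, no call fails. Replacing each failed answer by the exact value gives a legitimate oracle, and the two runs coincide unless a call fails. We use this argument without further comment.

**Lemma 1 (Sums).** *Suppose that numbers $X_l$ are known within $w_l$ and can be queried within $w_l/k$ at cost $k^2$. Their sum can be estimated within $W/t$ at cost $t^{2+o(1)}$, using levels $k\le4t$. In particular, $\alpha(\mathcal B_1)=0$.*

*Proof.* Let $X_l^0$ be the known approximation, let $X_l^j$ be an answer at level $2^j$, and put $J=\lceil\log_2(2t)\rceil$. For $1\le j\le J$, draw $l$ with probability $w_l/W$ and form $(X_l^j-X_l^{j-1})W/w_l$. Its absolute value is at most $3W2^{-j}$. Average $\lceil Ct^2J4^{-j}\rceil$ independent copies, and add these $J$ averages to $\sum_lX_l^0$.

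The expectations telescope, so the bias is at most $W/(2t)$. The variance is at most $9W^2/(Ct^2)$ and the cost is $O(t^2J^2)$. Chebyshev's inequality finishes the proof. ∎

**Lemma 2 (Trajectories).** *If $\alpha=\alpha(\mathcal C)<\infty$, then all of $v_0,\dots,v_n$ can be estimated within $W/t$ at cost $t^{2+\alpha+o(1)}$.*

*Proof.* Put $J=\lceil\log_2(2t)\rceil$ and $e=W/(2tJ)$. Process an interval $I$, given an estimate of its input, as follows. If $w(I)\le W/(2t)$, apply the coarse operators. Otherwise choose a step $m$ such that the parts of $I$ before and after it each weigh at most $w(I)/2$. Propagate the input through step $m$ with error at most $e$, using the accuracy parameter $w(I)/e$, and recurse on the two parts.

Queries occur at no more than $J$ depths. By nonexpansiveness, every error is at most $Je+W/(2t)=W/t$. At each depth the accuracy parameters sum to at most $2tJ$, which gives the cost bound. ∎

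A chain of $n$ steps can always be evaluated within $W/k$ at cost $nk^2$ by querying its steps in order. The next lemma is what improves a finite exponent to zero.

**Lemma 3 (Short chains).** *Let $\mathcal C\in\{\mathcal B_S,\mathcal E_S\}$ have exponent $\alpha<\infty$, and put $c_S=1/(2S+4)$. Consider a chain with $O(t)$ steps. Suppose that vectors $y_h$ are known with $\operatorname{sp}(v_{h-1}-y_h)\le w_h$ in the case $\mathcal B_S$, or $\|v_{h-1}-y_h\|\le w_h$ in the case $\mathcal E_S$. Then, for $1\le k\le4t$, error $W/k$ is achievable at cost $k^2t^{(1-c_S)\alpha+o(1)}$.*

*Proof.* For $k\le t^{3/4}$ this follows from the definition of $\alpha$. Assume $k>t^{3/4}$, and put $\kappa=t^{c_S}$.

Let $\ell(v)=\max(v-y_h)$ in the first case and $\ell(v)=\max\{0,\max(v-y_h)-w_h\}$ in the second. Define

$$T_h'v=T_h\big(\max\{v-\ell(v),\,y_h-w_h\}\big)+\ell(v).$$

By (3), $T_h'\in\mathcal C$. It agrees with $T_h$ at $v_{h-1}$, and it evaluates $T_h$ only on the cube of radius $w_h$ about $y_h$.

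Query $T_h$ at level $4\kappa$ on a $w_h/(4\kappa)$-net of this cube. Over all steps this costs $O(t\kappa^{S+2})=O(t^{3/2})=O(k^2)$. Choose any member of $\mathcal C$ consistent with the answers. By nonexpansiveness it is within $w_h/\kappa$ of $T_h$ on the cube. Modifying it in the same way gives a known operator within $w_h/\kappa$ of $T_h'$ everywhere.

We now have a chain problem with the same trajectory and weights $w_h/\kappa$. Its queries cost $\kappa^2$ times their nominal price, and its required accuracy parameter is $k/\kappa$. Solving it costs $\kappa^2(k/\kappa)^{2+\alpha+o(1)}\le k^2t^{(1-c_S)\alpha+o(1)}$. ∎

### B.2 Adding an Exit

**Lemma 4.** *If $\alpha(\mathcal B_S)=0$, then $\alpha(\mathcal E_S)=0$.*

*Proof.* Put $\epsilon=W/t$ and $\rho=16\epsilon$. Greedily partition the steps into at most $2t+1$ cells, each either an interval of weight at most $\epsilon$ or a single heavier step. For a heavy step let $\widehat T_J=T_J$. For every other cell define

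$$\widehat T_Jv=\max\{T_Jv,\;C_J(v-\rho)+\rho-\epsilon\}. \tag{4}$$

This operator belongs to $\mathcal E_S$, and replacing $T_J$ by $C_J$ gives a coarse version of it. Since

$$T_Jv\le\widehat T_Jv\le T_J(v-\rho)+\rho,$$

induction shows that at cell boundaries the modified trajectory lies between $v_h$ and $v_h+\rho$. It suffices to evaluate the modified chain.

**Evaluating a cell.** We show that (4) can be computed within $\epsilon/k$ at cost $k^{2+o(1)}$, at any input $v$. If its second term is at least $C_Jv+\epsilon$ in every coordinate, that known term is the answer.

Otherwise some coordinate of $C_Jv-C_J(v-\rho)$ exceeds $\rho-2\epsilon$. Number the steps of the cell $1,\dots,m$. By monotonicity and nonexpansiveness, for each $0\le h\le m$ there is a known state $z_h$ with

$$[C_{\le h}v-C_{\le h}(v-\rho)](z_h)>\rho-2\epsilon.$$

Set $\phi_h(c)=T_{\le h}(v-c)+c$. Its coordinates are convex, nondecreasing and 1-Lipschitz in $c$, and $\phi_h(c)=T_h(\phi_{h-1}(c)-c)+c$. The last display gives $[\phi_h(\rho)-\phi_h(0)](z_h)\le4\epsilon=\rho/4$. Convexity then yields

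$$|\phi_h(c)-\phi_h(0)|(z_h)\le|c|/4\qquad(c\le\rho). \tag{5}$$

Suppose that we have guesses $g_h$ within $e\le\epsilon$ of $\phi_h(0)(z_h)$. The coarse trajectory supplies them for $e=\epsilon$. Consider the chain

$$u_0=v,\qquad u_h=T_h(u_{h-1}-\ell_{h-1})+\ell_{h-1},\qquad\ell_h=u_h(z_h)-g_h.$$

By (3) it is a chain in $\mathcal B_S$, and it inherits weights, coarse operators and queries from the cell.

We claim that $\phi_h(-2e)\le u_h\le\phi_h(2e)$. This holds at $h=0$. If it holds at $h$, then (5) gives $|u_h-\phi_h(0)|(z_h)\le e/2$. Hence $|\ell_h|\le2e$, and monotonicity gives the claim at $h+1$.

Estimate all the $u_h$ within $e/4$ by Lemma 2. This produces new guesses with error $3e/4$, and an estimate of $T_Jv$ with error $9e/4$. Thus $O(\log(2k))$ rounds suffice, each costing $k^{2+o(1)}$.

**Evaluating the chain.** Evaluating the cells in order at level $t$ gives error $O(W/t)$ at cost $t^{3+o(1)}$. So $\alpha=\alpha(\mathcal E_S)\le1$.

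Fix $\beta\in(0,1)$. Lemma 2 locates the original trajectory within $t^\beta\epsilon$ at cost $t^{(1-\beta)(2+\alpha)+o(1)}$. It therefore locates the modified trajectory within $17t^\beta\epsilon$. Give cell $J$ the weight $w(J)+17t^\beta\epsilon$, so that the total weight is $O(t^\beta W)$. Lemma 3, with $t^{1+\beta}$ in place of both $t$ and $k$, now gives error $O(W/t)$. Hence

$$2+\alpha\le\max\big\{(1-\beta)(2+\alpha),\;(1+\beta)(2+(1-c_S)\alpha)\big\}.$$

The first term is smaller than $2+\alpha$, so the second bounds $2+\alpha$. Letting $\beta\downarrow0$ gives $\alpha\le(1-c_S)\alpha$, that is, $\alpha=0$. ∎

### B.3 Adding a State

**Lemma 5.** *If $S\ge2$ and $\alpha(\mathcal E_{S-1})=0$, then $\alpha(\mathcal B_S)=0$.*

*Proof.* Subtract the coarse trajectory, so that $v_0=0$ and $C_h0=0$. Define consecutive pieces $I_l$ and radii $R_l$, starting from $R_1=0$. The piece $I_l$ is the shortest nonempty interval $I$ following $I_{l-1}$ such that

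$$\operatorname{sp}(x)\le R_l\quad\Longrightarrow\quad\operatorname{sp}(C_Ix)\le R_l/2+4w(I). \tag{6}$$

If there is none, $I_l$ is the rest of the chain. Put $R_{l+1}=R_l/2+6w(I_l)$. Then $\sum_lR_l\le12W$. For every piece but possibly the last, $T_{I_l}$ maps vectors of span at most $R_l$ to vectors of span at most $R_{l+1}$.

**Evaluating a piece.** Let $\operatorname{sp}(v)\le R=R_l$. We show that $T_{I_l}v$ can be estimated within $w(I_l)/k$ at cost $k^{2+o(1)}$. The last step takes one direct query. The remaining interval $I$, if nonempty, violates (6) at some $x$. Number its steps $1,\dots,m$, put $w=w(I)$, and write $v_h=T_{\le h}v$ for this part of the proof.

Since $C_I0=0$, the triangle inequality gives $x'\in\{x,0\}$ with $\operatorname{sp}(C_Ix'-C_Iv)>R/4+2w$. Add a constant to $x'$ so that $\min(x'-v)=0$, and set

$$E_h=C_{\le h}x'-C_{\le h}v,\qquad Z_h=C_{\le h}x'+\sum_{j\le h}w_j-v_h.$$

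Then $0\le E_h\le2R$ by (2), and $E_h\le Z_h\le E_h+2w$. Let $z_h^+$ and $z_h^-$ maximize and minimize the known vector $E_h$, and put $b=\max E_m\in(2w,2R]$. By (2), $\max E_h$ is nonincreasing in $h$ and $\min E_h$ is nondecreasing. Therefore

$$Z_h(z_h^+)\ge b,\qquad Z_h(z_h^-)\le b-R/4\le7b/8. \tag{7}$$

By construction, $T_h(v_{h-1}+Z_{h-1})\le v_h+Z_h$. For $\lambda\in[0,1]$, convexity gives

$$T_h(v_{h-1}+\lambda Z_{h-1})\le v_h+\lambda Z_h,$$
$$T_h(v_{h-1}-\lambda Z_{h-1})\ge2v_h-T_h(v_{h-1}+\lambda Z_{h-1})\ge v_h-\lambda Z_h.$$

By monotonicity we obtain, coordinatewise,

$$|u-v_{h-1}|\le\lambda Z_{h-1}\quad\Longrightarrow\quad|T_hu-v_h|\le\lambda Z_h. \tag{8}$$

Suppose that the whole trajectory is known within $e\le w$, as it is initially for $e=w$. We improve it in two passes.

1. Run the chain from $v$, overwriting coordinate $z_h^+$ by its current estimate at every time $h$. The other coordinates form a chain in $\mathcal E_{S-1}$, with inherited weights, coarse operators and queries. By (7) and (8), the error at time $h$ is at most $(e/b)Z_h$. At $z_h^-$ it is thus at most $7e/8$. Lemma 2, applied with error $e/32$, estimates every $v_h(z_h^-)$ within $29e/32$.
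2. Run the chain again, now overwriting $z_h^-$ by these new estimates. By nonexpansiveness every coordinate has error at most $29e/32$. Another application of Lemma 2 estimates the whole trajectory within $15e/16$.

After $O(\log(2k))$ rounds the error is at most $w/k$, and the cost is $k^{2+o(1)}$.

**Evaluating the chain.** Some residue class of $l$ modulo $\lceil t\rceil$ has $\sum R_l\le12W/t$. Start a new *window* at each piece in that class and at the first piece. Fix a state $s$, and for each window $G$ put $X_G=(T_G0)(s)$.

If $G$ starts at piece $l$, the true vector $v$ entering it has $\|v-v(s)\|\le R_l$. Hence $|(T_Gv)(s)-v(s)-X_G|\le R_l$. Summing over windows shows that $\sum_GX_G$ is within $12W/t$ of coordinate $s$ of the chain's output.

Regard a window as a chain of at most $\lceil t\rceil$ steps with input zero. Its operators are $v\mapsto T_{I_l}(\max\{v,\max v-R_l\})$, its coarse operators are defined likewise, and its weights are $R_l+w(I_l)$. The inner maximum leaves the trajectory unchanged and ensures that every query can be answered as above. The weights of all windows sum to at most $13W$.

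Apply Lemma 1 to $\sum_GX_G$, with known approximations $X_G^0=0$, once for each $s$. Evaluating each queried window piece by piece gives total cost $t^{3+o(1)}$, so $\alpha=\alpha(\mathcal B_S)\le1$. We may therefore use Lemma 3, with $y_h=0$, to evaluate the windows instead. The total cost becomes $t^{2+(1-c_S)\alpha+o(1)}$. Thus $\alpha\le(1-c_S)\alpha$, and $\alpha=0$. ∎

### B.4 Proofs of Theorem 2 and Corollary 2

Lemmas 1, 4 and 5 give exponent zero successively for $\mathcal B_1,\mathcal E_1,\mathcal B_2,\mathcal E_2,\dots$. This proves Theorem 2.

For Corollary 2 with known kernels, let $C_h$ be the Bellman operator with zero rewards, and take $w_h=1$. With bounded span, precompose each Bellman operator with $v\mapsto\max\{v,\max v-D\}$, let every coordinate of $C_hv$ be $\max v$, and take $w_h=D$. In both cases, Hoeffding's inequality shows that $O(k^2\log(2t))$ samples answer a level-$k$ query with the required confidence. Take $t=w_h/\delta$. ∎

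## C Estimation from a Fixed Data Set

We prove Theorem 3. We may assume that $\eta<1/2$ and that $H$ is large, since $f(\theta^\circ)$ has error $O(H)$. Put $t=(\log H)^{1/2-\eta}$ and $B=4\log t$. By nonexpansiveness, $f$ is 1-Lipschitz in the $\ell_1$ norm.

**Folding.** Let $\Lambda$ be the triangle wave of period $4B$ that equals the identity on $[-B,B]$. It is 1-Lipschitz and bounded by $B$. Put $u=\theta-\theta^\circ$. The exponential moment bound gives $\mathbb E(u_i-\Lambda(u_i))^2=O(e^{-B/2})=O(t^{-2})$. Hence $f(\theta^\circ+\Lambda(u))-f(\theta)$ has root mean square $O(H/t)$.

From now on, condition on $\theta^\circ$. Computing $f(\theta^\circ+\Lambda(u))$ is a chain problem with weights $B$ and coarse operators given by $\theta^\circ$. Theorem 2 solves it within $H/t$, with failure probability $t^{-2}$, at cost $q=t^{2+o(1)}$. Clip its output to $f(\theta^\circ)\pm BH$.

**An ideal oracle.** For a power of two $\kappa$, put $m=16\kappa$ and

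$$p_j(x)=\frac1{m^2}\Big|\sum_{l=0}^{m-1}e^{2\pi\mathrm il\,(x/(4B)-j/m)}\Big|^2,\qquad0\le j<m.$$

These numbers sum to one. Each $p_j$ is a trigonometric polynomial of period $4B$ and degree less than $m$, and the absolute values of its coefficients sum to one.

Let $\delta_j$ be the distance from $x/(4B)-j/m$ to the nearest integer. Then $p_j\le(2m\delta_j)^{-2}$, so a draw $j\sim p(x)$ has $m\delta_j>4$ with probability at most $\frac12\sum_{l\ge4}l^{-2}<1/6$. Outside this event, $|\Lambda(4Bj/m)-\Lambda(x)|\le B/\kappa$.

Define the *reading* of $(i,\kappa)$ as the median of $r=O(\log t)$ independent values $\Lambda(4Bj/m)$ with $j\sim p(u_i)$. It is within $B/\kappa$ of $\Lambda(u_i)$ except with probability $t^{-5}$. Each reading is drawn once and stored. Answer a level-$k$ query at step $h$ by evaluating $T_h^x$, where $x$ is that step's block of $\theta^\circ$ plus its $d$ readings at $\kappa\in[k,2k)$.

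If all readings are drawn in advance and the incorrect ones are replaced by exact values, this is a legitimate deterministic oracle. The actual run encounters an incorrect reading with probability at most $dq\,t^{-5}\le t^{-2}$. Consequently, for every $u\in\mathbb R^{Hd}$, the expected output $A(u)$ satisfies

$$|A(u)-f(\theta^\circ+\Lambda(u))|\le H/t+4BH/t^2=O(H/t). \tag{9}$$

We cannot sample this oracle, because $u$ is unknown. We can, however, estimate $A(u)$ without bias.

**Unbiased reproduction.** Fix the internal random seed $\omega$ of the algorithm. Its possible runs form a finite decision tree whose nodes are draws of $j$. The tree does not depend on $u$. It has depth at most $dqr$ and branching at most $32\sqrt q$.

The probability of a leaf has the form $\prod_i\pi_i(u_i)$, where each $\pi_i$ is a trigonometric polynomial with absolute coefficient sum at most one. If $\kappa_i$ is the largest level at which $i$ is read on that branch, then $\pi_i$ has degree at most $32r\kappa_i$, because each dyadic level is read at most once. The cost bound gives $\sum_i\kappa_i^2\le4dq$.

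In each $\pi_i$, replace every exponential $e^{\mathrm i\xi u_i}$ with $\xi\ne0$ by $e^{-\mathrm i\xi\theta_i^\circ}\chi_i(\xi)$. By independence, the product is unbiased for the leaf probability, and its $L^2$ norm is at most $\exp(O(r^2q))$. Multiply it by the leaf's output minus $f(\theta^\circ)$, sum over leaves, and take the real part. Call the result $F_\omega$.

Let $\mathcal D_\omega$ be the set of coordinates appearing anywhere in the tree. Then

$$f(\theta^\circ)+\mathbb E_\omega\mathbb E_\chi F_\omega=A(u),\qquad\|F_\omega\|_{L^2}\le BH\Gamma,\qquad|\mathcal D_\omega|\le\Gamma,$$

where $\Gamma=\exp(t^{2+o(1)})=H^{o(1)}$.

**Averaging.** Call $i$ *heavy* if $\Pr_\omega(i\in\mathcal D_\omega)>H^{-1/2}$. The heavy coordinates are known, and there are at most $\Gamma\sqrt H$ of them. Modify $F_\omega$ by using the constant $\pi_i(0)$ for each heavy $i$, and call the result $F_\omega'$. It obeys the same $L^2$ bound. Our estimator is

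$$\hat f=f(\theta^\circ)+\mathbb E_\omega F'_\omega.$$

Its conditional mean is $A(u')$, where $u'$ is $u$ with the heavy coordinates set to zero. By (9) and the Lipschitz property of $f$, this mean is within $O(H/t)+B\Gamma\sqrt H$ of $f(\theta^\circ+\Lambda(u))$.

For two independent seeds, $F'_\omega$ and $F'_{\omega'}$ are independent unless their trees share a coordinate that is not heavy. This happens with probability at most $\Gamma H^{-1/2}$. Hence

$$\operatorname{Var}(\hat f\mid\theta^\circ)=\mathbb E_{\omega,\omega'}\operatorname{Cov}(F'_\omega,F'_{\omega'})\le(BH\Gamma)^2\,\Gamma H^{-1/2}=H^{3/2+o(1)}.$$

All these bounds are uniform in $\theta^\circ$. Adding the folding error, the root mean squared error of $\hat f$ is at most

$$O(H/t)+H^{3/4+o(1)}=O\big(H(\log H)^{-1/2+\eta}\big).\qquad∎$$
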